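# Server Layout and the Loss of Optimal Request Routing in Content Delivery Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the content delivery network (CDN) model of Alam and Marbach, each server covers a disc of users that shrinks as its queue grows. We ask how far the optimal dynamic routing policy falls short of their throughput upper bound when all rates are multiplied by a large factor $c$. We assume uniform Poisson demand, exponential service, and a fixed finite set of distinct server locations in the plane. The gap is then either exponentially small or of exact order $1$, $\log c$, $c^{1/4}$, $c^{1/3}$ or $c^{1/2}$, and all six cases occur. At critical load, the order is decided by how the coverage circles meet. We also find the leading constant whenever the gap is unbounded and one group of critically loaded servers dominates it.

## I. Introduction

A CDN is paid for answering requests quickly. Its service level agreement fixes a latency $\psi$, and any time that a request spends in a queue is unavailable for transmission. Alam and Marbach [1] model this by letting each surrogate server cover a disc whose radius decreases with its backlog. They bound the throughput of every policy by a flow problem at the empty state. When arrival and service rates are multiplied by $c$, a static policy comes within $o(c)$ of this bound.

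The bound credits a fully loaded server with the coverage of an empty queue and the output of a busy one. No policy can have both. In this paper we ask how much of the bound is out of reach of *every* policy, and which feature of the network decides this amount. We know of no earlier treatment of this question.

The answer is geometric. The critically loaded servers split into groups, which we call blocks. Within a block, the backlog can be steered to the server whose disc can shrink at the least cost in covered area. There are only a few possibilities.

| Shrinking that disc by $\delta$ uncovers | Area lost | Loss of the block |
|---|---|---|
| a strip along an arc | $\Theta(\delta)$ | $\Theta(c^{1/2})$ |
| a corner between crossing circles | $\Theta(\delta^2)$ | $\Theta(c^{1/3})$ |
| a cusp between tangent circles | $\Theta(\delta^3)$ | $\Theta(c^{1/4})$ |
| nothing, but another server of the block has an uncovered arc | $0$ | $\Theta(\log c)$ |
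| nothing, and no server of the block has such an arc | $0$ | $O(1)$ |

If all servers are overloaded, the gap is exponentially small. Otherwise it has the order of the worst block, and is at least a constant (Theorem 1).

Corners and cusps require three circles through one point, so they are absent from generic layouts. They are present in the two standard ways of covering a region with discs. With service rates matched to demand, a connected patch of the hexagonal covering that has an interior server loses $\Theta(c^{1/3})$. Such a patch of the square covering loses $\Theta(c^{1/4})$, and any tighter spacing of either loses $\Theta(\log c)$ (Theorem 2). The same exponents govern the profit of a connected CDN that chooses its own capacities at a linear cost (Theorem 3).

Section II sets up the model and relates the layout to lost coverage. Section III reviews earlier work, proves lower bounds for all policies, and matches them with an explicit policy. Section IV lists what remains open.

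## II. Relationship between Server Layout and Lost Coverage

We first divide the network into parts that can be operated separately. We then measure the coverage lost to a backlog, first at one server and then at several.

### A. The Model

#### 1) Model of the CDN

We use the routing model of [1]. The servers $V=\{1,\dots,m\}$ are at points $s_i\in\mathbb R^2$. Server $i$ works first-come-first-served at exponential rate $c\mu_i>0$. Requests form a Poisson process of rate $c\rho$ per unit area.

Let $D_i(\delta)$ be the closed disc of radius $\psi-\delta$ about $s_i$, which is empty for $\delta>\psi$. Put $D_i=D_i(0)$ and $D_S=\bigcup_{i\in S}D_i$. A server with $n_i$ pending requests can accept a request only from
$$D_i\Big(\frac{n_i+1}{c\mu_i}\Big).$$
A policy sends each request either to a server that can accept it or to the origin server. In the second case the request is lost.

This is a finite-state control problem, and a stationary policy attains the optimal throughput $J_*^c$ [1, Sec. III-B]. We therefore consider stationary policies. The empty state is reachable from every state, so each policy has a unique steady state. All probabilities and expectations refer to it.

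We write $|\cdot|$ for area and $x(S)=\sum_{i\in S}x_i$. We divide all transition rates by $c$, and denote the resulting generator by $\mathcal L$. If $A_i(n)$ is the rate at which server $i$ receives requests in state $n$, the throughput is $c\,\theta(V)$, where
$$\theta_i=E A_i=\mu_i\Pr(n_i>0).$$

Put $F(S)=\rho|D_S|$ and $F_c(S)=\rho\,|\bigcup_{i\in S}D_i(1/(c\mu_i))|$. The upper bound of [1, Lemma 8] is the maximum flow from users to servers at the empty state. By the max-flow min-cut theorem it equals
$$J_{ub}^c=c\min_{S\subseteq V}\,[F_c(S)+\mu(V\setminus S)].$$
Our object of study is the **gap**
$$G(c)=J_{ub}^c-J_*^c .$$

#### 2) Assumptions

- The points $s_i$ are distinct. No other general position is required.
- The region containing the users contains every disc $D_i$.
- The layout, $\rho$ and $\psi$ are fixed as $c\to\infty$. So are the $\mu_i$, except in Theorem 3. Implied constants may depend on these data.

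#### 3) Bottlenecks and Blocks

Let $\Gamma=\min_S[F(S)+\mu(V\setminus S)]$. Since $0\le F(S)-F_c(S)=O(1/c)$,
$$c\Gamma-O(1)\le J_{ub}^c\le c\Gamma. \tag{1}$$
Call a set attaining $\Gamma$ a *bottleneck*. Because $F$ is submodular, bottlenecks are closed under union and intersection. Let $S_-$ be the smallest and $S_+$ the largest. A server is *underloaded* if it is in $S_-$, *critical* if it is in $S_+\setminus S_-$, and *overloaded* otherwise.

For critical $i$, let $T_i$ be the smallest bottleneck containing $i$. A **block** $B$ is a maximal set of critical servers having the same $T_i$, which we call $T_B$. This is the usual decomposition by minimum cuts [2]. A bottleneck that meets a block contains it. Define
$$P_B=T_B\setminus B,\qquad R_B=D_{T_B}\setminus D_{P_B},\qquad F_B(S)=\rho|R_B\cap D_S|.$$

**Lemma 1.** *Each $P_B$ is a bottleneck. Moreover $F_B(B)=\mu(B)$, and $F_B(S)>\mu(S)$ for $\emptyset\ne S\subsetneq B$. The regions $R_B$, the region $D_{S_-}$ and the complement of $D_{S_+}$ are pairwise disjoint up to null sets.*

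*Proof.* If $j\in P_B$ is critical, then $T_j$ is a proper subset of $T_B$, and so it misses $B$. Thus $P_B$ is the union of $S_-$ and these sets $T_j$, and is a bottleneck. For $S\subseteq B$ we have $F_B(S)=F(P_B\cup S)-F(P_B)$. The set $P_B\cup S$ is a bottleneck only when $S=\emptyset$ or $S=B$. This gives the second claim.

Let $S$ be a bottleneck missing $B$. Comparing the bottlenecks $S\cup T_B$ and $S\cup P_B$ gives $\rho|R_B\setminus D_S|=\mu(B)=\rho|R_B|$. So $R_B\cap D_S$ is null. This applies to $S=S_-$. For two distinct blocks, we can name them so that $T_{B'}$ misses $B$, and then it applies to $S=T_{B'}$. Finally, $R_B$ and $D_{S_-}$ lie in $D_{S_+}$. ∎

### B. Backlog at One Server

Fix a set $T$ of servers and $i\in T$. The area that $T$ loses when only disc $i$ shrinks is
$$a_i(\delta)=\big|D_i\setminus\big(D_i(\delta)\cup D_{T\setminus\{i\}}\big)\big| .$$
Let $L_i$ be the length of $\partial D_i\setminus D_{T\setminus\{i\}}$.

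**Lemma 2.** *Either $a_i(\delta)=0$ for all small $\delta$, or $a_i(\delta)=\Theta(\delta^{\alpha_i})$ as $\delta\to0$ for some $\alpha_i\in\{1,2,3\}$. In all cases $a_i(\delta)=L_i\delta+O(\delta^2)$.*

*Proof.* Let $L_i(t)$ be the length of $\partial D_i(t)\setminus D_{T\setminus\{i\}}$, so that $a_i(\delta)=\int_0^\delta L_i(t)\,dt$. A disc centred at distance $d\ge2\psi$ from $s_i$ does not affect this length. If $0<d<2\psi$, then for small $t$ it covers an arc of half-angle
$$\arccos\frac{(\psi-t)^2+d^2-\psi^2}{2d(\psi-t)} .$$
This function is analytic at $t=0$, where its value is in $(0,\pi/2)$. Hence the polar angles of the endpoints of all these arcs are analytic in $t$. Each endpoint traces part of a circle $\partial D_j$.

Two endpoints that agree at $t=0$ trace different circles. Their difference vanishes to order one if the circles cross, and to order two if they are tangent. A higher order would give the circles a common point, tangent and curvature vector, and they would coincide.

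The cyclic order of the endpoints is therefore constant for small $t>0$. So $L_i(t)$ is the total length of a fixed, possibly empty, family of uncovered arcs. The length of each is analytic and vanishes at $t=0$ to order $0$, $1$ or $2$. Integration completes the proof. ∎

In the first case we call $i$ **hidden** and put $\alpha_i=\infty$. We call $i$ **exposed** if $L_i>0$, that is, if $\alpha_i=1$. The values $2$ and $3$ correspond to corners and cusps.

Every nonempty $T$ has an exposed server. Indeed, let $s_i$ be a vertex of the convex hull of its points. For an open set of unit vectors $e$, the point $s_i$ is the unique maximizer of $s_j\cdot e$, and then $s_i+\psi e$ lies in no other disc.

### C. Backlog at Several Servers

Fix a block $B$. For its servers, $a_i$, $L_i$ and $\alpha_i$ are always taken relative to $T=T_B$. Put
$$M=\mu(B),\qquad \alpha=\max_{i\in B}\alpha_i,$$
$$\ell(x)=\rho\,\Big|R_B\setminus\bigcup_{i\in B}D_i(x_i/\mu_i)\Big|\qquad(x\in\mathbb R_+^B).$$
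In state $n$, the requests from $R_B$ that no server of $B$ can accept have rate $\ell((n+\mathbf 1)/c)$. The function $\ell$ is nondecreasing and Lipschitz. The sets measured by the $a_i$ are disjoint, so
$$\ell(x)\ge\rho\sum_{i\in B}a_i(x_i/\mu_i), \tag{2}$$
with equality when only one coordinate is nonzero.

A hidden server remains almost free to use when its neighbours have short queues.

**Lemma 3.** *Let $h\in B$ be hidden. There is $\delta_1>0$ such that, if $x_h/\mu_h\le\delta_1$ and $x_i/\mu_i\le\varepsilon\le1$ for $i\ne h$, then*
$$\ell(x)\le\rho\sum_{i\ne h}L_ix_i/\mu_i+O(\varepsilon^{3/2}).$$

*Proof.* Choose $0<\delta_1<\psi$ with $a_h(\delta_1)=0$. By monotonicity we may take $x_h/\mu_h=\delta_1$. Consider the circle $\partial D_h(\delta_1)$ and the circles $\partial D_j$, $j\in T_B$. Discard all points within $2\varepsilon$ of two of them. Distinct circles are at worst simply tangent, so the discarded area is $O(\varepsilon^{3/2})$. Discard also the null set measured by $a_h(\delta_1)$.

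A remaining point $\xi$ counted by $\ell(x)$ lies in $D_i\setminus D_i(x_i/\mu_i)$ for some $i\in B\setminus\{h\}$. It is outside $D_{P_B}$. It is also outside $D_j$ for $j\in B\setminus\{i,h\}$, since otherwise it would be within $\varepsilon$ of $\partial D_j$ as well as $\partial D_i$.

Suppose $\xi\in D_h$. The ball of radius $2\varepsilon$ about $\xi$ meets none of our circles except $\partial D_i$. Its part outside $D_i$ has positive area and is counted by $a_h(\delta_1)$, a contradiction. So $\xi$ is counted by $a_i(x_i/\mu_i)$, and Lemma 2 gives the bound. ∎

If no server is hidden, we need the cheapest way to divide a given backlog. Define
$$\phi(w)=\min\{\ell(x):x\ge0,\ x(B)=w\}.$$
This function is nondecreasing and is at most $M$.

**Lemma 4.** *Let $\alpha<\infty$. For each $u\ge0$ with $u(B)=1$, the limit $Q(u)=\lim_{w\downarrow0}\ell(wu)/w^\alpha$ exists in $[0,\infty]$. The function $Q$ attains its minimum $\kappa$, we have $0<\kappa<\infty$, and $\phi(w)\sim\kappa w^\alpha$ as $w\downarrow0$.*

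*Proof.* Along a ray $wu$, all radii are affine in $w$. The intersection points of two circles are then analytic in $\sqrt w$, and the arrangement has a fixed combinatorial type for small $w>0$. By Green's formula, $\ell(wu)$ is a convergent power series in $\sqrt w$. So $Q(u)$ exists.

Define $\kappa=\liminf_{w\downarrow0}\phi(w)/w^\alpha$. Placing all the backlog at a server with $\alpha_i=\alpha$ shows $\kappa<\infty$. Some coordinate is always at least $w/m$, so (2) shows $\kappa>0$.

Take $w_k\to0$ realizing the lower limit, with minimizers $x^k$ such that $x^k/w_k$ converges to some $u$. For each $\eta\in(0,1)$ we eventually have $x^k\ge(1-\eta)w_ku$. Hence $\kappa\ge(1-\eta)^\alpha Q(u)$, and so $\kappa\ge Q(u)$. On the other hand, every value of $Q$ is at least $\limsup_{w\downarrow0}\phi(w)/w^\alpha$. ∎

### D. Discussions

A block with a typical backlog of $N$ requests should be idle for a fraction of time of order $1/N$. It leaves a fraction of order $(N/c)^\alpha$ of its users uncovered. The two losses balance at $N=c^{\alpha/(\alpha+1)}$, which suggests a gap of order $c^{1/(\alpha+1)}$. A hidden server stores backlog for free, but each exposed server still needs a small reserve to stay busy. The next section turns these observations into proofs.

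## III. Routing Policies Based on the Layout

### A. Background

The estimate in [1] is $G(c)=o(c)$. Square-root losses at critical load are familiar for a single queue with impatient customers [3], as is the importance of the patience distribution near zero [4]. For matching networks with abandonment, He, Wei and Xu [5] prove an $O(1)$ loss under a nondegeneracy condition and a square-root upper bound without it. Our critical blocks are the analogous degenerate case, and we determine the exact order throughout that case.

Cube-root and logarithmic losses are known in dynamic pricing and arrival control [6]–[9]. In particular, Balseiro, Ma and Zhang [8] and Qu and Varma [9] relate the rate to the shape of a reward function. Here the reward is linear and demand cannot be raised. The exponent comes from the choice of where to keep the backlog.

Several of our tools have established origins:

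- The inequalities of Lemma 1 are a complete resource pooling condition. Keeping a pooled workload in its cheapest configuration is the approach of Harrison and López [10].
- Logarithmic safety stocks are used by Bell and Williams [11] and Meyn [12].
- Weighted queue comparisons, with a depletion exponent determined by the worst subset, come from Banerjee, Kanoria and Qian [13]. Lemma 7 is a version of their principle for our chain.
- Lemma 6 uses the drift method of Hajek [14] and Eryilmaz and Srikant [15].

We prove the versions that we need.

### B. Lower Bound under Any Policy

We attach a function $G_B(c)$ to each block. If $\alpha<\infty$, put
$$G_B(c)=\gamma_B\,c^{1/(\alpha+1)},\qquad \gamma_B=M\Big/\int_0^\infty\exp\Big(-\frac{\kappa s^{\alpha+1}}{(\alpha+1)M}\Big)ds. \tag{3}$$
If $\alpha=\infty$, let $B_1$ be the set of exposed servers of $B$. Put $G_B(c)=\gamma_B\log c$, where
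$$\gamma_B=\min\Big\{\rho\sum_{i\in B_1}\frac{L_i\sigma_i}{\mu_i}\ :\ \sigma(S)\log\frac{F_B(S)}{\mu(S)}\ge1\ \text{ for all }\emptyset\ne S\subseteq B_1\Big\}. \tag{4}$$
These logarithms are positive by Lemma 1. We have $\gamma_B=0$ exactly when $B$ has a hidden server and no exposed one.

**Lemma 5.** *For every block $B$, uniformly over policies, $g=\Gamma-\theta(V)$ satisfies $cg\ge(1-o(1))G_B(c)$.*

*Proof.* For every bottleneck $S$,
$$g=[F(S)-\theta(S)]+\sum_{i\notin S}\mu_i\Pr(n_i=0),$$
and both terms are nonnegative. Let $I=\sum_{i\in B}\mu_i1\{n_i=0\}$, and let $X$ be the rate at which requests from $D_{P_B}$ are sent to $B$. Taking $S=P_B$ and then $S=T_B$ gives
$$EX+EI\le g,\qquad E\,\ell(n/c)\le g. \tag{5}$$

Now fix a nonempty $S\subseteq B$. Put $p_k=\Pr(n(S)=k)$ and
$$b_k=E[I;\,n(S)=k]+E[X;\,n(S)=k-1].$$
By (5), $\sum_kb_k\le g$. Let $\lambda_k$ bound the rate from $R_B$ into $S$ in all states with $n(S)=k$. We have $\mu(S)p_0\le b_0$. Equating upward and downward crossings gives $\mu(S)p_{k+1}\le\lambda_kp_k+b_{k+1}$. Therefore
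$$\mu(S)p_k\le\sum_{j\le k}b_j\prod_{l=j}^{k-1}\frac{\lambda_l}{\mu(S)}. \tag{6}$$

*Case 1: $\alpha<\infty$.* Take $S=B$ and $\lambda_l=M-\phi(l/c)$. This sequence is nonincreasing, so summing (6) over $k$ gives
$$M\le gZ,\qquad Z=\sum_{k\ge0}\prod_{l<k}\Big(1-\frac{\phi(l/c)}M\Big).$$
Put $q=c^{\alpha/(\alpha+1)}$, so that $(q/c)^\alpha=1/q$. By Lemma 4, the term with $k=\lfloor sq\rfloor$ tends to the integrand in (3). For $l\ge q$ we have $\phi(l/c)\ge\kappa/(2q)$ when $c$ is large, which gives an exponentially decaying majorant. Hence $Z/q\to M/\gamma_B$, and $cg\ge(1-o(1))\gamma_Bc/q$.

*Case 2: $\alpha=\infty$.* We may assume $g\le(\log c)^2/c$. For nonempty $S\subseteq B_1$, take $\lambda_l=F_B(S)$ and put $r_S=F_B(S)/\mu(S)>1$. Then (6) gives $\Pr(n(S)\le k)=O(g\,r_S^k)$. So for each $\eta>0$, with probability tending to one,
$$n(S)\ge(1-\eta)\frac{\log c}{\log r_S}.$$
It follows that the numbers $\sigma_i=E[\min(n_i,(\log c)^2)]/\log c$ satisfy the constraints of (4) up to a factor $1-o(1)$. By (5), (2) and Lemma 2,
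$$cg\ge(1-o(1))\,\rho\sum_{i\in B_1}\frac{L_i\sigma_i}{\mu_i}\log c\ge(1-o(1))\gamma_B\log c.\qquad∎$$

### C. Proposed Redirection Policy

The policy for a block $B$ uses only requests from $R_B$, and steers the queues toward a line segment. Its parameters are a direction $u\ge0$ with $u(B)=1$, weights $\sigma_i>0$, a reserve level $\Lambda\ge0$ and a length $K>0$. For $0\le t\le K$ define the target
$$x_i(t)=\begin{cases}tu_i,&u_i>0,\\ \sigma_i\Lambda,&u_i=0.\end{cases}$$
In state $n$, let $x(t)$ be the target nearest to $n$ in the norm $\|z\|^2=\sum_iz_i^2/\sigma_i$. Put
$$z=n-x(t),\qquad y_i=z_i/\sigma_i .$$
The unconstrained minimizing value of $t$ is nonnegative. Hence
$$\sum_iu_iy_i\ge0,\quad\text{with equality if }t<K. \tag{7}$$

By Lemma 1 and continuity, we can fix $\delta_0,\varepsilon_0>0$ such that
$$F^0(S):=\rho\,\Big|R_B\cap\bigcup_{i\in S}D_i(\delta_0)\Big|\ge\mu(S)+\varepsilon_0\qquad(\emptyset\ne S\subsetneq B).$$
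We require $x_i(K)+2\le\delta_0c\mu_i$ for all $i$.

*Definition:* Among the servers of $B$ that can accept a request from $R_B$, offer it to a server $i$ with the least $y_i$. Withdraw the offer and use the origin if $y_j>0$ for all $j\in B$, or if $n_i+2>\delta_0c\mu_i$.

In every state reachable from the empty state, server $i$ covers $D_i(\delta_0)$. An offer to $i$ is withdrawn only when $y_i>0$.

### D. Asymptotic Analysis

#### 1) A Single Block

We first show that the queues stay close to the target.

**Lemma 6.** *There are $\tau,C>0$, independent of $c$, $\Lambda$ and $K$, such that $Ee^{\tau\|z\|}\le C$.*

*Proof.* Put $\varepsilon_1=\min(\varepsilon_0,\min_i\mu_i)$. We claim that
$$\sum_iy_i\big(A_i-\mu_i1\{n_i>0\}\big)\le-\varepsilon_1\max_i|y_i|. \tag{8}$$
If all $y_i>0$, then every server is busy and nothing is accepted, so (8) holds.

Otherwise $y_{\min}\le0\le y_{\max}$ by (7). Let $\tilde A_i$ be the rate of offers to $i$. An idle server has $y_i\le0$, and a withdrawn offer has $y_i>0$. So the left side of (8) is at most
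$$\sum_iy_i(\tilde A_i-\mu_i)=y_{\max}\big(\tilde A(B)-M\big)-\int_{y_{\min}}^{y_{\max}}\big(\tilde A(S_s)-\mu(S_s)\big)ds,$$
where $S_s=\{i:y_i\le s\}$. We have $\tilde A(B)\le M$. Every request that a server of $S_s$ can accept is offered to $S_s$, so $\tilde A(S_s)\ge F^0(S_s)$. The integrand is thus at least $\varepsilon_0$, which proves (8).

The distance $Y=\|z\|$ from the segment has bounded jumps. If $Y>0$, its value after a change of $\pm1$ in $n_i$ is at most
$$\sqrt{Y^2\pm2y_i+1/\sigma_i}\le Y+\frac{\pm2y_i+1/\sigma_i}{2Y}.$$
By (8), $\mathcal LY$ is bounded above by a negative constant once $Y$ exceeds a constant. The total transition rate is at most $2M$. Taylor expansion therefore gives, for small $\tau$,
$$\mathcal Le^{\tau Y}\le e^{\tau Y}\big(\tau\mathcal LY+O(\tau^2)\big)\le-\varepsilon_2e^{\tau Y}+C'$$
with constants $\varepsilon_2,C'>0$. The left side has mean zero in steady state. ∎

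To attain the constant in (4), we need a sharper estimate of idleness.

**Lemma 7.** *Let $u$ be the unit vector of a server $h$, and let $\Lambda=\log c$. Suppose that $\sigma(S)\log(F^0(S)/\mu(S))>1$ for every nonempty $S\subseteq B\setminus\{h\}$. Then $\Pr(n_i=0)=O(1/c)$ for all $i\ne h$.*

*Proof.* Here $y_h=(n_h-K)^+/\sigma_h\ge0$. For $i\ne h$ put $d_i=-y_i=\log c-n_i/\sigma_i$. For nonempty $S\subseteq B\setminus\{h\}$ and a constant $H>0$, put
$$d_S=\frac{\sum_{i\in S}\sigma_id_i}{\sigma(S)},\qquad \Phi_S=e^{d_S+H\sigma(S)},\qquad\Phi=\sum_S\Phi_S .$$
An arrival to $S$ lowers $d_S$ by $1/\sigma(S)$, and a departure raises it by the same amount. Thus
$$\mathcal L\Phi_S\le\Phi_S\big(e^{1/\sigma(S)}-1\big)\big(\mu(S)-A(S)e^{-1/\sigma(S)}\big).$$

Call $S$ *favoured* if every $i\in S$ has $d_i>0$ and has $d_i>d_j$ for all $j\in B\setminus(S\cup\{h\})$. A favoured set receives every request that it can accept, so $A(S)\ge F^0(S)$ and $\mathcal L\Phi_S\le-\varepsilon\Phi_S$. Every set satisfies $\mathcal L\Phi_S\le C\Phi_S$. The constants $\varepsilon,C>0$ do not depend on $H$ or $c$.

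Suppose that $S$ is not favoured. Let $i\in S$ have the least $d_i$. Put $a=d_S-d_i$ and $\zeta=\min_j\sigma_j^2/\sigma(B)$. There are three cases.

- If $a\ge H\sigma(S)$, then $S\ne\{i\}$ and
$$\log\frac{\Phi_{S\setminus\{i\}}}{\Phi_S}=\sigma_i\Big(\frac a{\sigma(S)-\sigma_i}-H\Big)\ge H\zeta .$$
- If $a<H\sigma(S)$ and some $j\notin S\cup\{h\}$ has $d_j\ge d_i$, then
$$\log\frac{\Phi_{S\cup\{j\}}}{\Phi_S}\ge\sigma_j\Big(H-\frac a{\sigma(S)+\sigma_j}\Big)\ge H\zeta .$$
- Otherwise $a<H\sigma(S)$ and $d_i\le0$, so $\Phi_S\le e^{2H\sigma(B)}$.

Summing over $S$, we obtain
$$\mathcal L\Phi\le-\varepsilon\Phi+2^m(C+\varepsilon)\big(e^{-H\zeta}\Phi+e^{2H\sigma(B)}\big).$$
For a large fixed $H$ this gives $E\Phi=O(1)$. If $n_i=0$ then $\Phi\ge\Phi_{\{i\}}\ge c$, and Markov's inequality finishes the proof. ∎

We can now match Lemma 5.

**Lemma 8.** *For every $\eta>0$, the parameters can be chosen so that $g_B=M-\theta(B)$ satisfies $cg_B\le(1+\eta)G_B(c)+O(1)$.*

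*Proof.* Put $N=n(B)$ and $r=M-A(B)$, and let $I$ be as in Lemma 5. Then $g_B=EI$. Equating crossings of each level of $N$ gives $E[(M-r)v(N+1)]=E[(M-I)v(N)]$ for any function $v$. Therefore
$$g_B=E\big[r\,v(N+1)+M(v(N)-v(N+1))+I(1-v(N))\big]. \tag{9}$$

Once $u$, $\sigma$ and $\delta_0$ are fixed, Lemma 6 gives $\Delta=C\log c$ such that the event $\mathcal G=\{\max_i|z_i|\le\Delta\}$ has probability $1-O(1/c)$. This $\Delta$ does not depend on $\Lambda$ or $K$. Both choices below satisfy $x_i(K)+\Delta+2\le\delta_0c\mu_i$ for large $c$.

We use a uniformly bounded $v\ge0$ that equals $1$ up to an integer $N_0=O(\log c)$ and vanishes from $K$ on. The complement of $\mathcal G$ then contributes $O(1/c)$ to (9). If all $y_j>0$, then (7) forces $t=K$, and so $N>K$. Hence no offer is withdrawn on $\mathcal G\cap\{N<K\}$. On $\mathcal G$ we may therefore replace $r$ in (9) by $\ell((n+\mathbf 1)/c)$.

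*Case 1: $\alpha<\infty$.* Take $u$ with $Q(u)=\kappa$, all $\sigma_i=1$, and $\Lambda=2\Delta$. On $\mathcal G$ we have $n_i=Nu_i+O(\log c)$, and the servers with $u_i=0$ are busy. We can thus choose $N_0$ so that $I=0$ on $\mathcal G\cap\{N>N_0\}$. The last term of (9) then vanishes on $\mathcal G$.

Fix $\gamma>\gamma_B$, and define
$$W(s)=\frac{\kappa s^{\alpha+1}}{(\alpha+1)M},\qquad U(s)=e^{W(s)}\Big(1-\frac\gamma M\int_0^se^{-W}\Big).$$
By (3), $U$ has a first zero $s_1<\infty$. Also $U(0)=1$ and
$$\kappa s^\alpha U(s)-MU'(s)=\gamma. \tag{10}$$
Put $q=c^{\alpha/(\alpha+1)}$ and $K=N_0+s_1q$. For $k\le K$, let $v(k)=U((k-N_0)^+/q)$.

On $\mathcal G\cap\{N<K\}$, write $s=(N-N_0)^+/q$. Since $\ell$ is Lipschitz and $Q(u)=\kappa$,
$$\ell((n+\mathbf 1)/c)=\ell(Nu/c)+O\Big(\frac{\log c}c\Big)=\frac{\kappa s^\alpha+o(1)}q$$
uniformly. By (10) and the uniform continuity of $U$ and $U'$ on $[0,s_1]$, the first two terms of (9) sum to at most $(\gamma+o(1))/q$ when $N_0\le N<K$. Their sum is $o(1/q)$ for $N<N_0$ and zero for $N\ge K$. Hence $cg_B\le(\gamma+o(1))c^{1/(\alpha+1)}$. Take $\gamma<(1+\eta)\gamma_B$.

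*Case 2: $\alpha=\infty$.* Let $u$ be the unit vector of a hidden server $h$. On $B_1$, let $\sigma$ be $1+\eta$ times a solution of (4). Take the other weights large, and then take $\delta_0\le\delta_1$ small, so that the hypothesis of Lemma 7 holds. Put $\Lambda=\log c$ and $K=\delta_0c\mu_h/2$.

On $\mathcal G$, every queue other than $n_h$ is $O(\log c)$. So we can choose $N_0$ such that $n_h>0$ on $\mathcal G\cap\{N>N_0\}$. Let $v$ be linear between $N_0$ and $K$. The second term of (9) is $O(1/c)$. By Lemma 7, so is the mean of the third. For the first, Lemma 3 gives
$$cg_B\le\rho\sum_{i\in B_1}\frac{L_i}{\mu_i}E[n_i+1]+O\Big(c\Big(\frac{\log c}c\Big)^{3/2}\Big)+O(1).$$
Finally, $En_i\le\sigma_i\log c+O(1)$ for $i\ne h$, by Lemma 6. ∎

#### 2) The Whole CDN

The main result follows by combining the blocks with the remaining servers. A maximum over no blocks is taken to be zero.

**Theorem 1.** *Under the assumptions of Section II-A, if every server is overloaded then $G(c)=e^{-\Theta(c)}$. Otherwise*
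$$G(c)=\Theta\big(1+\max_BG_B(c)\big),$$
*so $G(c)$ has exact order $1$, $\log c$, $c^{1/4}$, $c^{1/3}$ or $c^{1/2}$. If some $\gamma_B>0$, then*
$$(1-o(1))\max_BG_B(c)\le G(c)\le(1+o(1))\sum_BG_B(c).$$
*In particular, if $\gamma_B>0$ and every other block has $G_{B'}=o(G_B)$, then $G(c)\sim G_B(c)$.*

*Proof.* For the upper bound, we operate the disjoint regions of Lemma 1 separately. Each block uses the policy of Lemma 8.

Since $S_-$ is the smallest bottleneck, $\rho|D_{S_-}\setminus D_{S_-\setminus S}|<\mu(S)$ for every nonempty $S\subseteq S_-$. By max-flow min-cut, $D_{S_-}$ can be divided into cells, one inside each $D_i$ with $i\in S_-$, whose demands are strictly below $\mu_i$. Let each of these servers accept whatever it can from its cell. Its queue is dominated by a stable $M/M/1$ queue. The loss rate in its cell is thus at most $2\pi\psi\rho\,E[n_i+1]/(c\mu_i)=O(1/c)$.

Since $S_+$ is the largest bottleneck, $\rho|D_S\setminus D_{S_+}|>\mu(S)$ for every nonempty $S\subseteq V\setminus S_+$. So for small $\delta,\varepsilon>0$, the overloaded servers can be given disjoint cells inside $D_i(\delta)\setminus D_{S_+}$ with demands $(1+\varepsilon)\mu_i$. The birth-death formula gives $\Pr(n_i=0)\le(1+\varepsilon)^{-\lfloor\delta c\mu_i\rfloor}$ for these servers.

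Now $\Gamma=F(S_-)+\sum_B\mu(B)+\mu(V\setminus S_+)$. Together with (1), this gives
$$G(c)\le(1+\eta)\sum_BG_B(c)+O(1)$$
for every $\eta>0$. If $S_+=\emptyset$, it gives $G(c)\le e^{-\Omega(c)}$.

In the other direction, Lemma 5 and (1) give $G(c)\ge(1-o(1))\max_BG_B(c)-O(1)$. It remains to prove the lower bounds when the gap is small. We use the optimal policy. For large $c$, any set attaining the minimum in $J_{ub}^c$ is a bottleneck.

*Case 1: $S_+=\emptyset$.* Here $G(c)=c\sum_i\mu_i\Pr(n_i=0)$. We have $n_1\le c\psi\mu_1$ and $\mu_1\Pr(n_1=k+1)\le\rho\pi\psi^2\Pr(n_1=k)$. So $\Pr(n_1=0)\ge e^{-O(c)}$.

*Case 2: $S_-=\emptyset\ne S_+$.* A minimal nonempty bottleneck is a block $B$ with $T_B=B$. It has an exposed server, so $\gamma_B>0$ and the bound already proved suffices.

*Case 3: $S_-\ne\emptyset$.* Let $S$ attain the minimum in $J_{ub}^c$. It is nonempty, and $G(c)/c\ge F_c(S)-\theta(S)$. Choose $i$ exposed relative to $T=S$. Counting the area lost while $i$ is busy gives
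$$F_c(S)-\theta(S)\ge\rho\Big[a_i\Big(\frac2{c\mu_i}\Big)-a_i\Big(\frac1{c\mu_i}\Big)\Big]\Pr(n_i>0).$$
The bracket is $\Theta(1/c)$. Within $S$, server $i$ also has an exclusive area $a_i(\psi)>0$, so
$$F_c(S)-\theta(S)\ge\rho\,a_i(\psi)-O(1/c)-\mu_i\Pr(n_i>0).$$
At least one of these two bounds is $\Omega(1/c)$. Hence $G(c)=\Omega(1)$. ∎

### E. Regular Layouts and the Choice of Capacity

A single server gives three of the six orders, according as $\rho\pi\psi^2$ is above, below or equal to $\mu_1$. Two or three servers give no others. Indeed, each disc covers less than half of another disc's boundary, so all servers are then exposed. The remaining orders appear on lattices.

Call a layout *connected* if the graph joining servers at distance less than $2\psi$ is connected. Call the service rates *matched* if
$$\mu_i=\rho\int_{D_i}\frac{d\xi}{\#\{j:\xi\in D_j\}}.$$
For a connected layout with matched rates, $\mu(S)\le F(S)$, with equality only for $S=\emptyset$ and $S=V$. So $V$ is a single block. A server on a lattice is *interior* if all its nearest lattice neighbours are servers.

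**Theorem 2.** *Consider a finite connected lattice layout with matched rates and at least one interior server.*

*(a) On the triangular lattice of spacing $\sqrt3\,\psi$ (the hexagonal covering), $G(c)=\Theta(c^{1/3})$.*

*(b) On the square lattice of spacing $\sqrt2\,\psi$, $G(c)\sim\gamma_Vc^{1/4}$. Here $\gamma_V$ is given by (3) with $\alpha=3$ and*
$$\kappa=\frac1{6\rho^2\psi^7k^2},$$
*where $k$ is the largest number of pairwise nonadjacent interior servers.*

*(c) On either lattice with any smaller spacing, $G(c)=\Theta(\log c)$.*

*Proof.* In (a) and (b), only nearest neighbours have overlapping interiors. Each covers exactly one sixth, respectively one quarter, of a circle. So every server that is not interior is exposed.

In (a), the half-angle in Lemma 2 is $\pi/6-t/(\sqrt3\,\psi)+O(t^2)$. Hence interior servers have $\alpha_i=2$.

In (b), it is $\pi/4-t^2/(2\psi^2)+O(t^3)$. Hence interior servers have $a_i(\delta)\sim4\delta^3/(3\psi)$. Their common rate is $\mu_0=2\rho\psi^2$.

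To find $\kappa$, suppose that two adjacent discs shrink by small amounts $\delta_i$ and $\delta_j$. At a common point of their circles, take perpendicular axes pointing to the two centres. The rectangle $(0,\delta_i)\times(0,\delta_j)$ was covered and is now uncovered. So $Q(u)=\infty$ unless $u$ is supported on pairwise nonadjacent interior servers. For such $u$, the shrinking discs have disjoint interiors, and (2) is an equality. Thus
$$Q(u)=\frac{4\rho}{3\psi\mu_0^3}\sum_iu_i^3 .$$
The least value of the sum is $1/k^2$, which gives the stated $\kappa$.

In (c), the boundary of an interior disc is covered by the interiors of its neighbours' discs. By compactness, that server is hidden. Some other server is exposed.

Theorem 1 now gives all three claims. ∎

On a rectangular patch of the square covering, the proposed policy therefore keeps the main backlog on one colour of a checkerboard. The other interior servers have the same service rate, but hold only $O(\log c)$ requests on average.

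Critical load also arises when capacity is chosen for profit. Suppose that each served request earns $1$, and each unit of service rate costs $\omega\in(0,1)$ per unit time.

**Theorem 3.** *Fix a connected layout, and let $\alpha$ be the largest $\alpha_i$ relative to $T=V$. For each $c$, let the CDN choose both its positive service rates and its routing policy. The supremum of its profit rate is*
$$(1-\omega)\,c\rho|D_V|-\begin{cases}\Theta(c^{1/(\alpha+1)}),&\alpha<\infty,\\ \Theta(\log c),&\alpha=\infty.\end{cases}$$

*Proof.* Matched rates achieve these orders, by Theorem 1 and (1).

For the converse, write $F=F(V)$, $M=\mu(V)$, $\theta=\theta(V)$ and $N=n(V)$. The shortfall from $(1-\omega)cF$ equals $c[(1-\omega)(F-\theta)+\omega(M-\theta)]$. So it suffices to bound $g=(F-\theta)+(M-\theta)$ from below. We may assume that $g$ is below a small constant. Note that $|M-F|\le g$, and that the total idle rate $I$ has $EI\le g$.

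Let $\alpha<\infty$ and $p_k=\Pr(N=k)$. We have $Mp_0=E[I;N=0]$, and equating crossings gives
$$Mp_{k+1}\le Mp_k+gp_k+E[I;N=k+1].$$
Hence $Mp_k\le2g$ for all $k$. With probability at least $1/2$ we therefore have $N\ge M/(8g)$, and then $n_i/\mu_i\ge1/(8g)$ for some $i$. So
$$g\ge F-\theta\ge\frac\rho2\min_ia_i\Big(\frac1{8gc}\Big).$$
By Lemma 2, this forces $g=\Omega(c^{-\alpha/(\alpha+1)})$.

Let $\alpha=\infty$, and take an exposed server $i$. We may assume $g\le c^{-1/2}$. The rate of this server is bounded above and below, since $\rho\,a_i(\psi)-g\le\theta_i\le\mu_i\le F+g$. We also have $\mu_i\Pr(n_i=0)\le g$ and $\mu_i\Pr(n_i=k+1)\le F\Pr(n_i=k)$. So $n_i=\Omega(\log c)$ with probability at least $1/2$. Therefore $g\ge\rho\,Ea_i(n_i/(c\mu_i))=\Omega((\log c)/c)$. ∎

### F. Numerical Results

We ran no new simulations, but the single-server tables of [1] provide a check. At critical load with $\mu_1=1$, we have $\alpha=1$ and $\kappa=2/\psi$. Formula (3) gives $G(c)\sim2\sqrt{c/(\pi\psi)}$. The comparison for $\psi=1000$ is below. The source equates the arrival and service rates at the empty state, which differs from our normalization by $O(1)$ in the arrival rate.

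| $c$ | Gap from Table IV of [1] | $2\sqrt{c/(\pi\psi)}$ |
|---|---|---|
| 10 | 0.1118 | 0.1128 |
| 50 | 0.2513 | 0.2523 |
| 100 | 0.3558 | 0.3568 |
| 200 | 0.5036 | 0.5046 |

In the overloaded case (Table III of [1]) the gap decays roughly geometrically. In the underloaded case (Table V) it settles near $0.0064$. Both agree with Theorem 1.

## IV. Conclusions

For every fixed layout of distinct servers under uniform demand, we have found the order of the gap between optimal routing and the upper bound of [1]. The bottlenecks determine which servers share a backlog. The arcs, corners and cusps of their discs determine what that backlog costs. The policy that attains the optimal order keeps the backlog where it uncovers the fewest users.

Some constants remain open. When several blocks share the largest order, we only place the leading constant between their maximum and their sum. We have not determined the constant when the gap is $\Theta(1)$, or the decay rate when it is exponentially small. It would also be useful to classify the exponents for latency spaces of higher dimension.
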